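# DOWNSTREAM TRANSFER FOR LOG-CONCAVE HISTORIES: NONLINEAR READERS, ADAPTIVE MEASUREMENTS, AND THE LINEAR BUDGET THAT MATCHES THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-aware coarsening scores $K$ measurements of an $H$-step history by the risk of a linear reader, and then hands them to a nonlinear one. We bound the cost of this substitution for every history with a log-concave density, without assuming stationarity, independence, or a well-conditioned covariance. Our main result is that $K$ linear measurements, each chosen after seeing the earlier values and decoded by the best nonlinear reader, never achieve lower quadratic risk than the best $11K$ fixed linear measurements with a linear reader. The underlying inequality says that nonlinear regression on $K$ fixed measurements lowers the expected log-determinant of the error covariance by at most $4\log(2\pi)K$, whatever the dimension of the target. Consequently, the partition with the least linear risk is nearly optimal for the best reader when competing partitions leave residuals of effective rank much larger than $K$. This threshold is sharp in order. Choosing the partition after inspecting the whole history is more powerful: in the worst case it is worth order $K\log^2H$ linear measurements, for $3\le K\le H^{1-\delta}$ and fixed $\delta>0$.

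## 1 INTRODUCTION

A temporal partition that is fixed before a forecaster is trained must be chosen by a criterion that does not involve that forecaster. Anonymous (2026) use the exact risk $J(\mathcal P;\Sigma,M)$ of the best linear reader, which depends only on the history covariance $\Sigma$ and the task geometry $M$. They call the discrepancy between $J$ and the loss of a downstream reader the *transfer gap*. In their audit, thirteen substitutions lowered $J$, and seven of these raised the error of a Transformer. This leaves a basic question. How much can a nonlinear reader, or a partition that adapts to the data, extract beyond what second moments predict?

Two extremes are understood. For Gaussian histories the best reader is linear, and sequential adaptation does not help (Wasilkowski & Woźniakowski, 1984; Traub et al., 1988). For sparse histories second moments say almost nothing: a vector with one nonzero entry is recovered exactly from $\sum_jq_j$ and $\sum_jjq_j$, although its covariance may be the identity.

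We study histories with a log-concave density. This class contains every nondegenerate linear process driven by independent Gaussian, Laplace, logistic, uniform, or exponential innovations, including seasonal, long-memory, and nonstationary ones. It is closed under convex constraints such as nonnegativity and ramp limits. Optimal readers in this class can be strongly nonlinear. We make three contributions.

1. *Readers.* For $K$ fixed measurements, nonlinear regression gains at most $4\log(2\pi)K$ in log-determinant (Theorem 1). Hence $J$ determines the risk of the best reader up to a factor $e^{O(K/r)}$, where $r$ is the effective rank of the residual. Selecting a partition by $J$ can lose a factor $1+\Omega(K/r)$.
2. *Sequential measurements.* Sequential adaptation and nonlinear decoding together are worth at most a factor $11$ in the measurement budget, with no loss in risk and no dependence on $H$ (Theorem 2).
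3. *Hindsight.* Boundaries chosen from the full history are worth at most a factor $O(\log^2H)$. This order is attained when $3\le K\le H^{1-\delta}$ (Theorem 3).

The main difficulty is to remove the dimension $S$ of the target. The solution of Bourgain's slicing problem (Klartag & Lehec, 2025) gives Theorem 1 with $O(K+S)$ in place of $O(K)$. That bound allows a constant-factor gain in every target coordinate. Conversely, the case $K=1$ of Theorem 1 implies the slicing theorem (Remark 1).

Our proof uses stochastic localization (Eldan, 2013) and the variance bound for quadratic forms of Letwin (2026). Applied directly, these tools charge a constant for each doubling of the precision of a measurement, so an exact measurement has infinite cost. We amplify the variance bound by coupling many copies of the history, which makes the total cost finite. Appendix B discusses related work.

## 2 Problem formulation: readers and acquisition rules

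Throughout, $q\in\mathbb R^H$ has a log-concave density and covariance $\Sigma\succ0$, with $H\ge2$ and $1\le K\le H$. A task is a matrix $M=C^\top C\succeq0$, and an estimate $\hat q$ has risk $\mathbb E\|C(q-\hat q)\|^2$. Linear readers may include an intercept. Logarithms are natural, and eigenvalues $\lambda_j$ are listed in decreasing order.

A partition $\mathcal P$ into $K$ contiguous bands has an aggregation matrix $P_{\mathcal P}$. The best linear reader of $P_{\mathcal P}q$ has risk

$$J(\mathcal P)=\operatorname{tr}(M\mathcal R),\qquad \mathcal R=\Sigma-\Sigma P_{\mathcal P}^\top(P_{\mathcal P}\Sigma P_{\mathcal P}^\top)^{-1}P_{\mathcal P}\Sigma .$$

For an arbitrary observation $O$, define the Bayes risk and the *explained dimension* by

$$J_{\mathrm B}(O)=\operatorname{tr}\big(M\,\mathbb E\operatorname{Cov}(q\mid O)\big),\qquad G(O)=\operatorname{tr}\big(\Sigma^{-1}\operatorname{Cov}(\mathbb E[q\mid O])\big).$$

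Thus $J_{\mathrm B}(O)$ is the least risk of any measurable reader. We write $J_{\mathrm B}(\mathcal P)$ when $O=P_{\mathcal P}q$.

We distinguish three ways of acquiring $O$.

- **Fixed.** The observation is $Pq$ for a deterministic matrix $P$ with $K$ rows.
- **Sequential.** The values $z_k=a_k^\top q$, $k\le K$, are observed in turn. Each $a_k$ is a measurable function of $z_1,\dots,z_{k-1}$ and an independent seed, which the reader also sees. This covers top-down splitting of bands guided by the band means seen so far, and oblique decision trees of depth $K$.
- **Hindsight.** A partition $W$ into $K$ bands is an arbitrary, possibly randomized, function of $q$, and $O=(W,P_Wq)$. This models content-adaptive patching followed by averaging.

The benchmark is the least risk attainable with $k$ fixed linear measurements and a linear reader. It is achieved by the principal components of $Cq$ and equals

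$$J_{\mathrm{PCA}}(k)=\sum_{j>k}\lambda_j(M\Sigma).$$

The explained dimension is the exchange rate between an observation and this benchmark.

**Proposition 1 (Exchange rate).** *For an integer $k\ge0$, the inequality $J_{\mathrm B}(O)\ge J_{\mathrm{PCA}}(k)$ holds for every $M\succeq0$ if and only if $G(O)\le k$.*

## 3 Nonlinear readers on a fixed partition

Set
$$c_0=4\log(2\pi)<7.36 .$$

**Theorem 1 (Nonlinear gain per measurement).** *Let $(z,y)\in\mathbb R^K\times\mathbb R^S$ have a log-concave density, and let $R$ be the error covariance of the best linear predictor of $y$ from $z$. Then*

$$0\le\log\det R-\mathbb E\log\det\operatorname{Cov}(y\mid z)\le c_0K. \tag{1}$$

The target need not be a function of the history. It can be the actual future of a log-concave process.

The theorem also has a direct forecasting interpretation. Consider Gaussian predictive distributions whose mean and full covariance are arbitrary functions of $z$. The best of them improves on linear regression with a constant covariance by half the middle term of (1), in expected log-likelihood. This is less than $3.7K$ nats over the entire horizon.

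For squared error, the relevant quantity is the effective rank of the task residual,
$$r(\mathcal P)=\frac{\operatorname{tr}(M\mathcal R)}{\lambda_1(M\mathcal R)} .$$
Like $J$, it is computed from $(\Sigma,M)$ before any reader is trained.

**Corollary 1 (Transfer of exact risk).** *Let $q$ be log-concave, and let $\widehat{\mathcal P}$ minimize $J$ over partitions into $K$ bands. Every such partition $\mathcal P$ with $J(\mathcal P)>0$ satisfies*

$$e^{-c_0K/r(\mathcal P)}J(\mathcal P)\le J_{\mathrm B}(\mathcal P)\le J(\mathcal P),\qquad J_{\mathrm B}(\widehat{\mathcal P})\le e^{c_0K/r(\mathcal P)}J_{\mathrm B}(\mathcal P).$$

The ratio $K/r$ cannot be removed.

**Proposition 2 (Failure at low effective rank).** *For all integers $K\ge2$ and $r\ge1$ and every $\varepsilon>0$, there are a log-concave history of length $(r+1)K$, a task, and a $K$-band partition $\mathcal P$ with $r(\mathcal P)=r$, such that every $K$-band minimizer $\widehat{\mathcal P}$ of $J$ satisfies*

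$$J_{\mathrm B}(\widehat{\mathcal P})\ge\Big(1+\frac{K-1}{2r}-\varepsilon\Big)J_{\mathrm B}(\mathcal P).$$

For $K\ge2$, the worst-case factor lost by selecting with $J$ therefore tends to one exactly when $r/K\to\infty$. It stays bounded exactly when $K/r$ does.

## 4 Adaptive acquisition

**Theorem 2 (Sequential measurements).** *Let $q$ be log-concave, and let $O$ consist of $K$ sequential linear measurements. Then $G(O)\le11K$. Equivalently,*

$$J_{\mathrm B}(O)\ge J_{\mathrm{PCA}}(11K)\qquad\text{for every }M\succeq0. \tag{2}$$

The constant $11$ cannot be replaced by a number below $3/2$, even for fixed measurements (Appendix A.5).

The principal components in (2) are generally not band means. For weighted reconstruction tasks, contiguity can be restored.

**Corollary 2 (Fixed bands against sequential schemes).** *Let $q$ be log-concave, $M$ diagonal, and $\varepsilon>0$. There is a fixed partition $\mathcal P$ with at most $22K(1+1/\varepsilon)+1$ bands, depending only on $(\Sigma,M,K,\varepsilon)$, such that $J(\mathcal P)\le(1+\varepsilon)J_{\mathrm B}(O)$ for every sequential observation $O$ with $K$ measurements.*

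Hindsight is different, because the boundaries can point to rare large values that a sequential rule would have to search for.

**Theorem 3 (Partitions chosen in hindsight).** *There is an absolute constant $C_1$ such that, for every log-concave $q$ and every hindsight observation with $K$ bands,*

$$G(O)\le C_1K\log H\,\log(eH/K).$$

*Conversely, let $K\ge3$ and $k=\lfloor(K-1)/2\rfloor$. If the entries of $q$ are independent standard exponentials, some hindsight observation with $K$ bands has $G(O)\ge k(\log(H/k)-1)_+^2$.*

For fixed $\delta>0$, large $H$, and $3\le K\le H^{1-\delta}$, both bounds have order $K\log^2H$.

## 5 Discussion

The results restrict the possible explanations of an observed transfer gap. Suppose that $\mathcal P$ has larger linear risk than a competitor, by a factor exceeding $e^{c_0K/r(\mathcal P)}$, and yet gives lower population risk under a trained reader. Then either the history is not log-concave, or the reader trained on the competitor is worse than linear regression.

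Several restrictions apply. First, the statements concern population risk and the best possible reader. They do not cover estimation of $(\Sigma,M)$ or training error. Second, we do not claim that any benchmark is log-concave, and the sparse example in §1 shows that some distributional assumption is necessary. Third, the constants are not claimed to be sharp. At $K=16$ the factor in Corollary 1 is about $e^{118/r}$, which does not resolve margins of a few percent at the horizons used by Anonymous (2026). Finally, Corollary 1 and Proposition 2 identify the threshold $r\asymp K$, but their bounds do not match when $r\ll K$.

## 6 Conclusion

For log-concave histories, second moments determine the best attainable quadratic risk up to a constant factor in the number of linear measurements, even when the measurements are sequential and the reader is arbitrary. On a given partition, linear risk transfers to the best reader when the residual has effective rank much larger than the budget. Boundaries chosen in hindsight can gain more, but only by a squared logarithm.

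## A PROOFS

A random vector is *isotropic* if it has mean zero and identity covariance. Differential entropy is denoted by $h$.

### A.1 Results taken from the literature

**(F1) Quadratic forms** (Letwin, 2026). If $X$ is centered and log-concave with covariance $\Gamma$, and $Q$ is symmetric, then
$$\operatorname{Var}(X^\top QX)\le8\operatorname{tr}(Q\Gamma Q\Gamma).$$
The case $Q=\Gamma=I$ is the sharp thin-shell inequality (Chen & Klartag, 2026). Because these sources are recent preprints, Appendix A.6 includes the argument.

**(F2) Log-concavity** (Brascamp & Lieb, 1976). Marginals of log-concave functions, and their restrictions to affine subspaces, are log-concave. Under a density $e^{-\varphi}$ with $\nabla^2\varphi\succ0$,
$$\operatorname{Var}u\le\mathbb E\langle(\nabla^2\varphi)^{-1}\nabla u,\nabla u\rangle .$$
A density on $\mathbb R$ that equals $e^{-tz^2/2}$ times a log-concave function has variance at most $1/t$.

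**(F3) Localization** (Eldan, 2013, in its standard filtering form). Let $X$ have a log-concave density $p$, fix a matrix $P$, and observe $\theta_s=sPX+\beta_s$, where $\beta$ is an independent Brownian motion. Given $\mathcal F_s=\sigma(\theta_u:u\le s)$, the density of $X$ is proportional to
$$\exp\big(\langle\theta_s,Px\rangle-s\|Px\|^2/2\big)\,p(x).$$
Let $m_s$ and $A_s$ be its mean and covariance. Then $b_s=\theta_s-\int_0^sPm_u\,du$ is a Brownian motion, and
$$dm_s=A_sP^\top db_s,\qquad dA_s=\sum_kT_{k,s}\,db_{k,s}-A_sP^\top PA_s\,ds,$$
where $T_{k,s}=\mathbb E[(P(X-m_s))_k(X-m_s)(X-m_s)^\top\mid\mathcal F_s]$.

**(F4) Scalar information.** If $z=PX$ is scalar, then $I(z;\theta_t)=\frac12\int_0^t\mathbb E\operatorname{Var}(z\mid\mathcal F_s)\,ds$ (Guo et al., 2005). A log-concave scalar of variance one has $h(z)\ge1$ (Melbourne et al., 2023).

**(F5) Slicing** (Klartag & Lehec, 2025). A log-concave density on $\mathbb R^K$ with covariance $\Gamma$ is bounded by $L_0^K(\det\Gamma)^{-1/2}$, where $L_0$ is an absolute constant. We use this only for Theorem 3.

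### A.2 One measurement

The first lemma shows that third moments must be small when a variance is close to the limit $1/t$ in (F2).

**Lemma 1 (Third moments under a Gaussian factor).** *Let $X$ have density $p$ and covariance $A$. Let $z=a^\top X$ have variance $v>0$, and suppose that $e^{t(a^\top x)^2/2}p(x)$ is log-concave for some $t\ge0$. Put $T=\mathbb E[(z-\mathbb Ez)(X-\mathbb EX)(X-\mathbb EX)^\top]$. Then*

$$\|A^{-1/2}TA^{-1/2}\|_F^2\le8v(1-tv).$$

*Proof.* The statement is invariant under affine changes of $X$, so take $X$ isotropic. Put $f(x)=x^\top Tx$ and $c=\|T\|_F^2$. Then $\operatorname{Cov}(z,f(X))=c$, so Cauchy–Schwarz gives
$$\operatorname{Var}f(X)\ge c^2/v. \tag{3}$$
For $t=0$ the claim now follows from (F1).

Let $t>0$ and fix $0<s<t$. By (F2), the function $\Lambda(\xi)=\log\mathbb Ee^{\xi z}$ is finite and satisfies $0\le\Lambda''\le1/t$. Hence $0\le\Lambda(\xi)\le\xi^2/(2t)$.

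*(1) Coupled copies.* Give $(\xi,X_1,\dots,X_N)$ the density proportional to
$$\prod_{i=1}^N\exp\Big(-\frac{\xi^2}{2s}+\xi\,a^\top x_i\Big)p(x_i).$$
This density is log-concave, because the quadratic form $\xi^2/(2s)-\xi z+tz^2/2$ is positive definite. Given $\xi$, the $X_i$ are independent with density $e^{\xi a^\top x-\Lambda(\xi)}p(x)$. The density of $\xi$ is proportional to $e^{-N\Psi}$, where $\Psi(\xi)=\xi^2/(2s)-\Lambda(\xi)$ satisfies
$$\Psi(0)=\Psi'(0)=0,\qquad\Psi''(0)=\frac1s-v,\qquad\Psi''\ge\frac1s-\frac1t>0 .$$

*(2) Limits of moments.* For a polynomial $g$, let $\bar g(\xi)=\mathbb E[g(X_1)\mid\xi]$. This function is smooth, and $\bar g'(0)=\operatorname{Cov}(z,g(X))$. By Cauchy–Schwarz, $|\bar g(\xi)|\le\|g(X)\|_2\,e^{\xi^2/t}$. Substituting $\xi=u/\sqrt N$ and using dominated convergence, we obtain $\mathbb Eg(X_1)\to\mathbb Eg(X)$ and

$$N\operatorname{Cov}\big(g_1(X_1),g_2(X_2)\big)=N\operatorname{Cov}\big(\bar g_1(\xi),\bar g_2(\xi)\big)\longrightarrow\frac{s}{1-sv}\,\bar g_1'(0)\,\bar g_2'(0). \tag{4}$$

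In particular, $\mu_N=\mathbb EX_1\to0$, $\operatorname{Cov}X_1\to I$, and $\operatorname{Cov}(X_1,X_2)=O(1/N)$.

*(3) The variance bound for the copies.* Apply (F1) to the log-concave vector $(X_i-\mu_N)_{i\le N}$ and the form $F_N=\sum_if(X_i-\mu_N)$. This gives
$$\operatorname{Var}F_N\le8N\operatorname{tr}\big[(T\operatorname{Cov}X_1)^2\big]+8N(N-1)\operatorname{tr}\big[(T\operatorname{Cov}(X_1,X_2))^2\big]=8Nc+o(N).$$
The coefficients of the polynomial $f(\cdot-\mu_N)$ converge to those of $f$. Expanding the variance of the sum and using (4) and then (3),
$$\frac{\operatorname{Var}F_N}{N}\longrightarrow\operatorname{Var}f(X)+\frac{s\,c^2}{1-sv}\ge\frac{c^2}{v(1-sv)} .$$
Thus $c\le8v(1-sv)$. Let $s\uparrow t$. □

**Lemma 2.** *The upper bound in (1) holds for $K=1$.*

*Proof.* The middle term of (1) is unchanged by invertible affine maps of $z$ or of $y$, and by subtracting a linear function of $z$ from $y$. We may therefore take $X=(z,y)$ isotropic. The claim becomes $\mathbb E\log\det\operatorname{Cov}(y\mid z)\ge-c_0$.

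*(1) Evolution of the linear residual.* Apply (F3) with $PX=z$. Write $v_s=(A_s)_{11}$, write $T_s$ for the single third-moment matrix, and put $\widehat T_s=A_s^{-1/2}T_sA_s^{-1/2}$. The conditional law at time $s$ satisfies the hypothesis of Lemma 1 with $t=s$, so
$$\|\widehat T_s\|_F^2\le8v_s(1-sv_s).$$
Put $\gamma_s=(T_s)_{11}/v_s$, so that $|\gamma_s|\le\|\widehat T_s\|_F$. Itô's formula gives
$$d\log\det A_s=\operatorname{tr}\widehat T_s\,db_s-\big(v_s+\tfrac12\|\widehat T_s\|_F^2\big)ds,$$
$$d\log v_s=\gamma_s\,db_s-\big(v_s+\tfrac12\gamma_s^2\big)ds .$$
The stochastic integrals are square-integrable martingales, because $\mathbb Ev_s\le1$. Let $R_s$ be the Schur complement of $v_s$ in $A_s$, so that $\det R_s=\det A_s/v_s$. Subtracting the two equations cancels the drift $v_s$. With $\bar v_s=\mathbb Ev_s$, Jensen's inequality yields

$$\mathbb E\log\det R_t\ge-4\int_0^t\mathbb E[v_s(1-sv_s)]\,ds\ge-4\int_0^\infty\bar v_s(1-s\bar v_s)\,ds. \tag{5}$$

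*(2) The integral is bounded.* Comparison with the linear estimator of $z$ shows that $\delta_s=(1+s)^{-1}-\bar v_s\ge0$. Moreover,
$$\bar v_s(1-s\bar v_s)=\Big(\frac1{1+s}-\delta_s\Big)\Big(\frac1{1+s}+s\delta_s\Big)\le\frac1{(1+s)^2}+\delta_s .$$
Adding independent noise does not decrease entropy, so
$$I(z;\theta_t)=h(\theta_t/t)-\tfrac12\log(2\pi e/t)\ge h(z)-\tfrac12\log(2\pi e/t).$$
By (F4),
$$\int_0^t\delta_s\,ds=\log(1+t)-2I(z;\theta_t)\le\log\frac{1+t}{t}+\log(2\pi)-1 .$$
The last integral in (5) is therefore at most $\log(2\pi)$. Hence $\mathbb E\log\det R_t\ge-c_0$ for every $t$.

*(3) Exact conditioning.* Put $D_t=\operatorname{Cov}(y\mid\mathcal F_t)$, so that $D_t\succeq R_t$. Since $\theta_t/t\to z$, the field $\mathcal F_\infty$ is generated by $z$ and $\beta$, up to null sets. Martingale convergence gives $D_t\to\operatorname{Cov}(y\mid z)$ almost surely and in $L^1$. Fatou's lemma, applied to $\operatorname{tr}D_t-\log\det D_t\ge0$, gives
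$$\mathbb E\log\det\operatorname{Cov}(y\mid z)\ge\limsup_{t\to\infty}\mathbb E\log\det D_t\ge-c_0. \qquad\square$$

### A.3 Fixed and sequential measurements

Write $X=\Sigma^{-1/2}(q-\mathbb Eq)$ and $\widetilde M=\Sigma^{1/2}M\Sigma^{1/2}$. Then $X$ is isotropic and log-concave, and $G(O)=\mathbb E\|\mathbb E[X\mid O]\|^2$.

*Proof of Proposition 1.* The matrix $U=\operatorname{Cov}(\mathbb E[X\mid O])$ satisfies $0\preceq U\preceq I$ and $\operatorname{tr}U=G(O)$. Also $J_{\mathrm B}(O)=\operatorname{tr}\widetilde M-\operatorname{tr}(\widetilde MU)$. If $\operatorname{tr}U\le k$, computing in an eigenbasis of $\widetilde M$ gives $\operatorname{tr}(\widetilde MU)\le\sum_{j\le k}\lambda_j(\widetilde M)$. For the converse, take $M=\Sigma^{-1}$. □

Now consider $K<H$ sequential measurements of $X$. By Gram–Schmidt we may assume that $a_1,\dots,a_K$ are orthonormal. If a measurement is redundant, we replace it by a new direction, which can only increase $G$.

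Let $\mathcal G_k$ be generated by the seed and $z_1,\dots,z_k$. By induction and (F2), the law of $X$ given $\mathcal G_k$ almost surely has a log-concave density on a translate of $\{a_1,\dots,a_k\}^\perp$. Let $\Gamma_k$ be its covariance as an operator on that subspace, and put $v_k=\operatorname{Var}(z_k\mid\mathcal G_{k-1})$.

**Lemma 3 (Chain inequality).**
$$\mathbb E\log\det\Gamma_K+\sum_{k=1}^K\mathbb E\log v_k\ge-c_0K. \tag{6}$$

*Proof.* Given $\mathcal G_{k-1}$, the direction $a_k$ is fixed, and the Schur complement of $v_k$ in $\Gamma_{k-1}$ has determinant $\det\Gamma_{k-1}/v_k$. Lemma 2, applied to the conditional law, gives
$$\mathbb E[\log\det\Gamma_k\mid\mathcal G_{k-1}]+\log v_k\ge\log\det\Gamma_{k-1}-c_0 .$$
The terms on the left have integrable positive parts, since $\log\det\Gamma_k\le\operatorname{tr}\Gamma_k$ and $\log v_k\le\operatorname{tr}\Gamma_{k-1}$. Starting from $\Gamma_0=I$, induction shows that all the terms are integrable. Take expectations and sum over $k$. □

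*Proof of Theorem 1.* The lower bound follows from concavity of $\log\det$ and $\mathbb E\operatorname{Cov}(y\mid z)\preceq R$. For the upper bound, normalize $(z,y)$ to be isotropic as in Lemma 2, and measure the coordinates of $z$ in order. Then $\mathbb Ev_k\le\operatorname{Var}z_k=1$, so $\mathbb E\log v_k\le0$. The claim follows from (6). □

*Proof of Theorem 2.* Since $G(O)\le H$, we may assume $K<H$. Write $G=\mathbb E\|\mathbb E[X\mid\mathcal G_K]\|^2$. We bound both terms of (6) in terms of $G$.

First, $\mathbb E\operatorname{tr}\Gamma_K=H-G$, and $\Gamma_K$ acts on a space of dimension $H-K$. The inequality $\log x\le x-1$ gives
$$\mathbb E\log\det\Gamma_K\le K-G .$$

Second, the $k$-th increment of the martingale $\mathbb E[X\mid\mathcal G_k]$ has component $z_k-\mathbb E[z_k\mid\mathcal G_{k-1}]$ along the unit vector $a_k$. Orthogonality of martingale increments gives $\sum_k\mathbb Ev_k\le G$. By Jensen's inequality,
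$$\sum_k\mathbb E\log v_k\le K\log(G/K).$$

With $g=G/K$, inequality (6) therefore implies
$$g-1-\log g\le c_0<7.36 .$$
The left side is increasing for $g\ge1$ and exceeds $7.6$ at $g=11$. Hence $g<11$, and Proposition 1 gives (2). □

*Proof of Corollary 1.* Let $N$ be the compression of $\widetilde M$ to the kernel of $P_{\mathcal P}\Sigma^{1/2}$. Its nonzero eigenvalues are those of $M\mathcal R$. Let $B$ be the operator $\mathbb E\operatorname{Cov}(X\mid P_{\mathcal P}q)$ on that kernel. Then $J=\operatorname{tr}N$ and $J_{\mathrm B}=\operatorname{tr}(NB)$.

By Theorem 1 and concavity of $\log\det$, the eigenvalues $b_i\in(0,1]$ of $B$ satisfy $\sum_i\log b_i\ge-c_0K$. In an eigenbasis of $B$, the weights $w_i=N_{ii}/J$ sum to one and lie in $[0,1/r(\mathcal P)]$. Thus
$$1\ge\frac{J_{\mathrm B}}{J}=\sum_iw_ib_i\ge\exp\Big(\sum_iw_i\log b_i\Big)\ge e^{-c_0K/r(\mathcal P)} .$$
The last claim follows from $J_{\mathrm B}(\widehat{\mathcal P})\le J(\widehat{\mathcal P})\le J(\mathcal P)$. □

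*Proof of Corollary 2.* We use the following theorem of Guruswami & Sinop (2012). For $\ell\ge k$, every matrix has a set of at most $\ell$ columns such that projection onto their span has squared Frobenius error at most $(\ell+1)/(\ell+1-k)$ times that of the best rank-$k$ approximation.

Apply this to $\Sigma^{1/2}M^{1/2}$ with $k=11K$ and $\ell=\lceil k(1+1/\varepsilon)\rceil-1$. Since $M$ is diagonal, the columns correspond to individual lags. Linear regression on the selected lags thus has risk at most $(1+\varepsilon)J_{\mathrm{PCA}}(11K)$. At most $2\ell+1$ bands suffice to make each selected lag a singleton. Now apply (2). □

**Remark 1 (Relation to slicing).** Apply (6) to the first $H-1$ coordinates of an isotropic log-concave $X$. This gives $\sum_{k\le H}\mathbb E\log\operatorname{Var}(X_k\mid X_1,\dots,X_{k-1})\ge-c_0H$. The chain rule for entropy and (F4) then give $h(X)\ge(1-c_0/2)H$. This is the entropic form of the slicing theorem (Bobkov & Madiman, 2011).

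### A.4 Hindsight

*Proof of the upper bound in Theorem 3.* After whitening, the band means of each partition $w$ are equivalent to $P_wX$, where $P_w$ has $K$ orthonormal rows. The set $\mathcal W$ of partitions satisfies $\log|\mathcal W|\le K\log(eH/K)$. Apply (F3) with $P=I$ and with $\beta$ independent of $(X,W)$.

*(1) The covariance stays controlled for a short time.* Let $\tau$ be the first time at which $\|A_s\|_{\mathrm{op}}=2$. In an eigenbasis of $A_s$, with eigenvalues $\alpha_i$, write the third central moments as $\sqrt{\alpha_i\alpha_j\alpha_k}\,u_{ijk}$. Lemma 1 with $t=0$ gives $\sum_{j,k}u_{ijk}^2\le8$ for every $i$. By Itô's formula, the drift of $\operatorname{tr}f(A_s)$ is
$$-\sum_i\alpha_i^2f'(\alpha_i)+\frac12\sum_{i,j,k}u_{ijk}^2\,\alpha_k\,\Delta_{ij},\qquad\Delta_{ij}=\alpha_i\alpha_j\frac{f'(\alpha_i)-f'(\alpha_j)}{\alpha_i-\alpha_j},$$
where the quotient is read as $f''(\alpha_i)$ when $\alpha_i=\alpha_j$. Before time $\tau$ we have $\alpha_k\le2$, which gives two bounds.

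- For $f(\alpha)=\alpha^d$ with an integer $d\ge2$, we have $\Delta_{ij}\le d^2(\alpha_i^d+\alpha_j^d)/2$. The drift is at most $8d^2\operatorname{tr}A_s^d$.
- For $f(\alpha)=1/\alpha$, we have $\Delta_{ij}=\alpha_i^{-1}+\alpha_j^{-1}$. The drift is at most $H+16\operatorname{tr}A_s^{-1}\le18\operatorname{tr}A_s^{-1}$.

Thus $e^{-8d^2s}\operatorname{tr}A_{s\wedge\tau}^d$ and $e^{-18s}\operatorname{tr}A_{s\wedge\tau}^{-1}$ are nonnegative local supermartingales, and hence supermartingales. Take $d=\lceil5\log H\rceil$, $t=1/(32d)$, and $\sigma=t\wedge\tau$. Then

$$\mathbb P(\tau\le t)\le H\big(e^{1/4}/2\big)^d\le1/H,\qquad\mathbb E\operatorname{tr}A_\sigma^{-1}\le2H. \tag{7}$$

*(2) The observation carries little information about the stopped process.* Densities of $O=(W,P_WX)$ are taken with respect to counting measure times Lebesgue measure. Given $\mathcal F_\sigma$, the density of $O$ at $(w,z)$ is at most the conditional density of $P_wX$ at $z$. By (F5), eigenvalue interlacing, and the arithmetic–geometric mean inequality, this is at most
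$$L_0^K\det(P_wA_\sigma P_w^\top)^{-1/2}\le\big(L_0^2\operatorname{tr}A_\sigma^{-1}/K\big)^{K/2}.$$
Let $\pi$ be the density of the product of the uniform law on $\mathcal W$ and $\mathcal N(0,(H/K)I_K)$. Since $\mathbb E\|P_WX\|^2\le H$,
$$-\mathbb E\log\pi(O)\le\log|\mathcal W|+\tfrac K2\log(2\pi eH/K).$$
Mutual information is at most the expected relative entropy of the conditional law with respect to any fixed reference law. Together with (7) and Jensen's inequality, this gives

$$I(O;\mathcal F_\sigma)\le C_2K\log(eH/K) \tag{8}$$

for an absolute constant $C_2$.

*(3) From information to explained dimension.* Define
$$Y=\theta_\sigma+(t-\sigma)m_\sigma=\int_0^\sigma\big(I+(t-s)A_s\big)\,db_s .$$
The integrand has operator norm at most $1+2t\le\sqrt2$, so $\mathbb Ee^{\langle\xi,Y\rangle}\le e^{t\|\xi\|^2}$ for every $\xi$. The variational formula for relative entropy gives
$$\langle\xi,\mathbb E[Y\mid O]\rangle-t\|\xi\|^2\le D(\mathbb P_{Y\mid O}\,\|\,\mathbb P_Y).$$
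Optimize over $\xi$ and average. Since $Y$ is $\mathcal F_\sigma$-measurable,
$$\mathbb E\|\mathbb E[Y\mid O]\|^2\le4t\,I(O;\mathcal F_\sigma).$$

On the other hand,
$$Y=tX+\beta_\sigma+(t-\sigma)(m_\sigma-X).$$
Optional stopping gives $\mathbb E[\beta_\sigma\mid X,W]=0$. By (7), the last term has second moment at most $t^2\,\mathbb E[\mathbf 1_{\tau\le t}\operatorname{tr}A_\sigma]\le2t^2$. The triangle inequality in $L^2$ now yields
$$G(O)\le\frac8t\,I(O;\mathcal F_\sigma)+4 .$$
Since $1/t=O(\log H)$, the claim follows from (8). □

### A.5 Lower bounds

*Proof of the lower bound in Theorem 3.* Here $X=q-\mathbf 1$. Divide the lags into $k$ groups of size at least $\lfloor H/k\rfloor$, and make the largest entry of each group a singleton band. This requires at most $2k+1\le K$ bands, and any remaining cuts are arbitrary.

The reader that copies singleton bands and outputs zero elsewhere shows that $G(O)$ is at least the expected sum of the squared selected entries of $X$. The maximum of $n$ standard exponentials has mean $\sum_{i\le n}1/i\ge\log(n+1)$. Each selected entry of $X$ therefore has mean at least $\log(H/k)-1$. Jensen's inequality completes the proof. □

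**An exponential block.** Let $e_0,\dots,e_k$ be independent standard exponentials, and put
$$z_i=e_i-e_0\quad(1\le i\le k),\qquad y=(k+1)^{-1/2}\sum_{i=0}^k(e_i-1).$$
Then $y$ has variance one and is uncorrelated with $z$. The variable $(k+1)\min_ie_i$ is a standard exponential independent of $z$, and it differs from $\sum_ie_i$ by a function of $z$. Hence

$$\operatorname{Var}(y\mid z)=\frac1{k+1}. \tag{9}$$

Taking $K$ independent blocks with $k=1$ makes the middle term of (1) equal to $K\log2$ and gives $G=3K/2$.

*Proof of Proposition 2.* Take $r$ independent blocks with targets $y_1,\dots,y_r$. Choose their sizes $k_j\ge0$ as equal as possible subject to $\sum_jk_j=K-1$. Let $\xi_{ji}$, for $j\le r$ and $i\le K$, be independent standard Gaussians with row means $\bar\xi_j$. For a parameter $\eta>0$, put
$$g_{ji}=y_j+\eta(\xi_{ji}-\bar\xi_j).$$

Define $q$ by listing its cumulative sums: first the $K-1$ differences from the blocks, then the $rK$ variables $g_{ji}$, and last an independent Gaussian. This vector has a log-concave density. Each $y_j$ is the mean of $g_{j1},\dots,g_{jK}$, so $y=Cq$ for a matrix $C$. Let $M=C^\top C$.

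A $K$-band partition reveals the last cumulative sum and any chosen $K-1$ others. Let $\mathcal P$ reveal the differences. The linear residual covariance of $y$ is then $I_r$, so $r(\mathcal P)=r$. By (9), $J_{\mathrm B}(\mathcal P)=\sum_j(k_j+1)^{-1}$.

The differences are uncorrelated with $(y,g)$, so revealing them never lowers $J$. Revealing $l$ entries of row $j$, with $1\le l\le K-1$, is equivalent to observing $y_j$ in Gaussian noise of variance $\eta^2(1/l-1/K)$. Each additional entry therefore lowers $J$ strictly. It follows that every minimizer $\widehat{\mathcal P}$ spends all its cuts on the $g_{ji}$. The noise variances are at least $\eta^2/K^2$, so $J_{\mathrm B}(\widehat{\mathcal P})\to r$ as $\eta\to\infty$.

It remains to check that $r/\sum_j(k_j+1)^{-1}\ge1+(K-1)/(2r)$. If $K-1\ge r$, this holds because every $k_j\ge(K-1)/(2r)$. Otherwise the sum equals $r-(K-1)/2$, and the inequality again follows. □

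### A.6 The variance bound for quadratic forms

This subsection proves (F1). The argument is that of Letwin (2026) and Chen & Klartag (2026), and we claim no novelty for it.

Convolve with a small Gaussian, restrict to a large ball, and standardize. Fourth moments converge under this approximation. We may therefore assume that $X$ is isotropic with density $e^{-V}$ on an open ellipsoid $\Omega$, where $V$ is smooth and convex near $\overline\Omega$. By continuity, we may also take $Q$ invertible. Put $D=|Q|$.

There is a smooth convex function $\varphi$ such that $e^{-\varphi}$ is a probability density and $\nabla\varphi$ is a diffeomorphism onto $\Omega$ carrying this density to the law of $X$ (Berman & Berndtsson, 2013). Its Hessian $\Phi$ is bounded (Klartag, 2014, Theorem 1). Expectations below are under $e^{-\varphi}$, with $X=\nabla\varphi$. Integration by parts gives

$$\mathbb E[Xu(X)]=\mathbb E[\Phi\nabla u(X)] \tag{10}$$

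for smooth $u$ (Fathi, 2019). In particular, $\mathbb E\Phi=I$.

Write $\Phi^{ij}$ for the entries of $\Phi^{-1}$. The change of variables reads $\log\det\Phi=-\varphi+V(\nabla\varphi)$. Differentiating it once shows that
$$Lu:=e^\varphi\operatorname{div}\big(e^{-\varphi}\Phi^{-1}\nabla u\big)=\sum_{i,j}\Phi^{ij}\partial_{ij}u-\langle\nabla V(\nabla\varphi),\nabla u\rangle .$$
Differentiating it twice shows that
$$L\Phi=-\Phi+\Phi\,\nabla^2V(\nabla\varphi)\,\Phi+\Theta,\qquad\Theta_{kl}=\operatorname{tr}(\Phi^{-1}\partial_k\Phi\,\Phi^{-1}\partial_l\Phi).$$

Put $F=\operatorname{tr}(D\Phi D\Phi)$ and $\Xi=\sum_{i,j}\Phi^{ij}\operatorname{tr}(D\,\partial_i\Phi\,D\,\partial_j\Phi)\ge0$. At a given point, choose linear coordinates in which $\Phi=I$ and the contravariant tensor $D$ is diagonal. Symmetry of third derivatives gives
$$\operatorname{tr}(D\Phi D\Theta)=\sum_{i,j,k}d_i^2(\partial_{ijk}\varphi)^2\ge\sum_{i,j,k}d_id_j(\partial_{ijk}\varphi)^2=\Xi .$$
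Since $\nabla^2V\succeq0$, it follows that

$$\tfrac12LF=\operatorname{tr}(D\Phi D\,L\Phi)+\Xi\ge-F+2\Xi. \tag{11}$$

To integrate (11), let $\chi_\ell=\chi(\varphi/\ell)$, where $\chi$ is smooth and nonincreasing, equals one on $(-\infty,1]$, and vanishes on $[2,\infty)$. Each $\chi_\ell$ has compact support. The function $L\varphi$ is bounded, and
$$\mathbb E\big[\langle\Phi^{-1}\nabla\varphi,\nabla\varphi\rangle\mathbf 1_{\varphi<2\ell}\big]=\mathbb E[(2\ell-\varphi)_+L\varphi]=O(\ell).$$
Hence $\mathbb E|L\chi_\ell|=O(1/\ell)$. Since $F$ is bounded, $\mathbb E[\chi_\ell LF]=\mathbb E[FL\chi_\ell]\to0$. Thus (11) gives $2\mathbb E\Xi\le\mathbb EF$.

Applying (F2) to the entries of $D^{1/2}\Phi D^{1/2}$ gives $\mathbb EF-\operatorname{tr}D^2\le\mathbb E\Xi$. Combining the two bounds,
$$\mathbb EF\le2\operatorname{tr}Q^2 .$$

Finally, Barthe & Klartag (2020) prove that, under a log-concave law, a locally Lipschitz $f$ with $f,\nabla f\in L^2$ and $\mathbb E\nabla f=0$ satisfies
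$$\operatorname{Var}f\le\sum_i\|\partial_if\|_{H^{-1}}^2,\qquad\|g\|_{H^{-1}}=\sup\{\mathbb E[gu]:\mathbb E\|\nabla u\|^2\le1\}.$$
In our setting the supremum may be taken over functions smooth up to the boundary. Apply this to $Z=D^{1/2}X$ and $f(Z)=Z^\top UZ=X^\top QX$, where $U=\operatorname{sgn}Q$ is orthogonal. By (10) and Cauchy–Schwarz,
$$\operatorname{Var}(X^\top QX)\le4\,\mathbb E\|UD^{1/2}\Phi D^{1/2}\|_F^2=4\,\mathbb EF\le8\operatorname{tr}Q^2. \qquad\square$$

## B Related work and positioning

**Temporal coarsening and adaptive patching.** The criterion $J$ and the question of its transfer are taken from Anonymous (2026). Zucchi et al. (2026) ask when content-adaptive patching improves on a tuned fixed grid. Theorems 2 and 3 bound the possible gain for log-concave histories when each token is a band mean. They do not cover tokens that are nonlinear or vector-valued embeddings of a patch.

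**Average-case recovery and compressed sensing.** Exact optimality of fixed linear methods is classical for Gaussian and elliptically contoured priors (Wasilkowski & Woźniakowski, 1984; Traub et al., 1988). Gribonval et al. (2012) show that independent Laplace coordinates are a poor model for sparse recovery from Gaussian measurements. Arias-Castro et al. (2013) limit the value of adaptation for sparse signals in noise. To our knowledge, Theorem 2 is the first comparison for all log-concave priors and noiseless sequential measurements that loses only a constant in budget and nothing in risk.

**Approximate linearity of regression.** Hall & Li (1993) show that conditional means are nearly linear for most low-dimensional projections of suitable high-dimensional vectors. Theorem 1 holds for every projection and in every dimension. It bounds the nonlinearity summed over all target directions, although by (9) a single direction can be strongly nonlinear.

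**High-dimensional convexity.** The tools (F1)–(F5) are inherited. Lemma 1 exploits a deficit in the Brascamp–Lieb bound, in the spirit of the improved Lichnerowicz inequality of Klartag (2023). In Appendix A.4, the short-time covariance estimate follows Eldan (2013), and the passage from mutual information to a bound on conditional means follows Russo & Zou (2016). The scale $K\log^2(eH/K)$ is known for the energy of the $K$ largest coordinates of an isotropic log-concave vector (Adamczak et al., 2014). Theorem 3 also accounts for what a reader can infer about the coordinates that were not measured. The steps specific to this paper are the dimension-free cost of one exact measurement (Lemma 2) and its use as a potential for sequential schemes (Lemma 3).
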